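# 5/2-Inapproximability of a Multiple Depot, Terminal Hamiltonian Path Problem with Terminal Lists

Claude

*Autonomous unpublished manuscript*

**Abstract**

The metric Multiple Depot, Terminal Hamiltonian Path Problem, in which any salesman may finish at any terminal, has a 2-approximation algorithm. This paper shows that if each salesman has a list of at most three permitted terminals, the problem is NP-hard to approximate within $\frac52-\varepsilon$. This holds even in the Euclidean plane with the $i$th terminal located at the $i$th depot. For such instances we also give a $(\frac52+\varepsilon)$-approximation algorithm, so their threshold is exactly $\frac52$. Finally, we show that for metric costs the path LP relaxation has integrality ratio exactly 3 with lists and exactly 2 without them. The latter contradicts the integrality ratio of $\frac53$ stated by Rathinam and Sengupta.

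**Keywords**

Multiple Depot Routing, Hamiltonian Path Problem, Hardness of Approximation, Integrality Ratio.

## I. INTRODUCTION

The Multiple Depot, Terminal Hamiltonian Path Problem (MDTHPP) of Rathinam and Sengupta [15] has $k$ salesmen, each with his own depot, together with $k$ terminals and $n$ destinations. It asks for paths of least total cost such that (1) every salesman leaves his depot and serves at least one destination, (2) every destination is served exactly once, and (3) the salesmen finish at distinct terminals. We study the same problem with one more condition: (4) every salesman finishes at a terminal on his own list. Lists express, for example, that not every vehicle can be received at every base. We call this problem List-MDTHPP.

For symmetric costs that satisfy the triangle inequality, MDTHPP has a 2-approximation algorithm [14], and [15] states a ratio of $\frac53$. We show that, unless P = NP, neither ratio extends to lists, and that no ratio below $\frac52$ is possible. The bound holds in the setting of GuoXing [11], where every location must end with as many vehicles as it started with. In that setting it is tight in the Euclidean plane. If salesmen may serve no destination, the threshold there drops to exactly 2. Thus condition (1) accounts for an additional $\frac12$.

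The closest problem in the literature is Multi-Path TSP, where every list has one element and salesmen may serve no destination. Tree doubling gives a ratio of 3 for it (see Friggstad [10]), and Alimi and Ruderer [1] recently obtained 1.8833. When every salesman also returns to his own depot, Zhao, Liu and Xiao [17] obtain $1+1/\sqrt2$. The lower bounds that these problems inherit from the metric TSP, such as $117/116$ [5], are close to 1. They do not apply in the plane, where the TSP has an approximation scheme [2]. We know of no earlier bound specific to lists.

The analysis in [15] rests on the statement (Theorem V.1 there) that an LP relaxation of MDTHPP has integrality ratio at most $\frac53$. We show that even a stronger relaxation has ratio exactly 2, and that lists raise this to exactly 3. A ratio of 2 was observed earlier for the subtour relaxation of the multiple depot TSP by Deppert, Kaul and Mnich [7]. Our results do not exclude a $\frac53$-approximation for MDTHPP without lists by other means.

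### A. Our approach

Lists can force the salesmen to form a relay, in which each takes the terminal of the next. We arrange that the possible relays correspond to the source–sink paths of an acyclic digraph with coloured arcs. Each colour stands for two long rows of destinations in the plane, and all relays have nearly the same length. A relay that uses every colour serves all the rows along its way. A relay that uses few colours is almost entirely wasted, and the remaining rows must be served by round trips. Condition (1) makes these round trips cost $\frac32$ times as much as a relay.

Couëtoux, Nakache and Vaxès [6] showed by self-reduction that the largest number of colours on a path cannot be approximated within any constant. We need a version with equal path lengths and exact coverage, which we prove in Section III. The ingredients of that proof are known: the set systems of Lund and Yannakakis [13] and Feige [9], and recursive composition as in Halperin and Krauthgamer [12]. The new steps are the reduction to routing and the algorithm that matches it.

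## II. PROBLEM FORMULATION

Let $D=\{d_1,\dots,d_k\}$ be the depots, $T=\{t_1,\dots,t_k\}$ the terminals, and $U$ a set of $n\ge k$ destinations. Throughout, the costs $C(u,v)$ are nonnegative and symmetric and satisfy the triangle inequality. Salesman $i$ has a list $L_i\subseteq T$.

An *admissible path* starts at some $d_i$, passes through a nonempty sequence of distinct destinations, and ends in $L_i$. A feasible solution consists of $k$ admissible paths that together contain every vertex exactly once. One exists if and only if the lists have distinct representatives, which we assume. The optimal cost is $C_{opt}$. MDTHPP is the case where $L_i=T$ for all $i$.

An instance is *closed* if $C(d_i,t_i)=0$ for all $i$. It is *Euclidean* if the vertices are rational points of the plane and $C$ is the Euclidean distance. Our algorithms round Euclidean lengths up to a fine precision, and the error is absorbed in $\varepsilon$.

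Distinct vertices may share a location. If positive costs are required, as in [15], all our lower bounds survive moving such vertices slightly apart, although the instances are then only nearly closed.

The *path relaxation* has a variable for each admissible path $P$:

$$C_{lp}=\min\Big\{\sum_P C(P)\,y_P \;:\; \sum_{P\ni v}y_P=1 \text{ for every vertex } v,\quad y\ge0\Big\}. \tag{1}$$

Its integrality ratio is the supremum of $C_{opt}/C_{lp}$.

A *tour cover* consists of $k$ closed tours, the $i$th starting at $d_i$, that together visit every destination exactly once. A tour may be empty. The least cost of a tour cover is $C_{tc}$, and finding it is the multiple depot TSP.

## III. COLOURED PATHS IN AN ACYCLIC DIGRAPH

A Label Cover instance consists of a bipartite graph with edge set $E$ and no isolated vertices, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=uv$. Here $u$ always denotes the left end. A labelling $\lambda$ of the vertices satisfies $e$ if $\pi_e(\lambda(u))=\lambda(v)$.

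**Theorem III.1** (Arora et al. [3], Raz [16]): For every $\delta>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish instances where some labelling satisfies every edge from instances where every labelling satisfies at most $\delta|E|$ edges.

A *coloured digraph* is an acyclic digraph with one source and one sink, parallel arcs allowed, in which each arc has one of $q$ colours. We require that every colour occurs and that every source–sink path has exactly $q$ arcs.

**Proposition III.2:** For every $\eta>0$, it is NP-hard to distinguish the following two cases for a coloured digraph.

- YES: some source–sink path has all $q$ colours.
- NO: every source–sink path has at most $\eta q$ colours.

*Proof:* Let $z_0=0$ and $z_h=\big(\frac{1+z_{h-1}}2\big)^2$. This sequence is nondecreasing and bounded by 1, so it tends to the only fixed point, which is 1. Fix $h^*$ with $z_{h^*}\ge1-\eta/2$, and apply Theorem III.1 with $\delta=\eta/(2\cdot5^{h^*})$.

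Let $X=E\times\{0,1\}^\Sigma$. For a left vertex $u$, a right vertex $v$ and $a\in\Sigma$, put

$$S_{u,a}=\{(e,\xi): u\in e,\ \xi(\pi_e(a))=0\},\qquad S_{v,a}=\{(e,\xi): v\in e,\ \xi(a)=1\}.$$

For any labelling $\lambda$, the sizes of the sets $S_{w,\lambda(w)}$, taken over all vertices $w$, add up to $|X|$. If $\lambda$ satisfies every edge, these sets partition $X$.

We define digraphs $G_h$ with colour set $X^h$. The digraph $G_0$ is a single arc. For $h\ge1$, $G_h$ is a series of blocks, one for each vertex $w$. The block of $w$ has one parallel branch for each $a\in\Sigma$. That branch is a series of copies of $G_{h-1}$, one for each $x\in S_{w,a}$, and the colours in the copy for $x$ receive the prefix $x$.

Every $x$ lies in some $S_{w,a}$. By induction, every colour occurs in $G_h$, every source–sink path has $|X|^h$ arcs, and there are $(|\Sigma||X|)^h$ arcs in all. If $\lambda$ satisfies every edge, then following the branches $\lambda(w)$ at every level uses each colour exactly once.

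Now suppose that every labelling satisfies at most $\delta|E|$ edges. We claim that any $r\ge0$ source–sink paths of $G_h$, with repetitions allowed, together miss at least a fraction

$$z_h^{\,r}-5^h r^2\delta \tag{2}$$

of the colours, where $0^0=1$. This is clear for $h=0$.

For $h\ge1$, write $z=z_{h-1}$. The top-level branches of the $r$ paths define labellings $\lambda_1,\dots,\lambda_r$. For $x=(uv,\xi)$, the number of traversals of copies with prefix $x$ is

$$N(x)=|\{j:\xi(\pi_{uv}(\lambda_j(u)))=0\}|+|\{j:\xi(\lambda_j(v))=1\}|\le2r.$$

By induction, the paths miss at least a fraction $z^{N(x)}-4\cdot5^{h-1}r^2\delta$ of the colours with prefix $x$.

Call an edge $uv$ *bad* if $\pi_{uv}(\lambda_i(u))=\lambda_j(v)$ for some $i,j$. Each pair $(i,j)$ defines a labelling, with $\lambda_i$ on the left and $\lambda_j$ on the right. So at most a fraction $r^2\delta$ of the edges are bad.

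For any other edge, the two terms of $N(x)$ depend on disjoint coordinates of $\xi$. For uniformly random $\xi$ we therefore have $N(x)=\sum_{a\in\Sigma} r_a\beta_a$. Here the $\beta_a$ are independent fair bits, and the $r_a$ are nonnegative integers with sum $2r$. By convexity,

$$\mathbf E_\xi\big[z^{N(x)}\big]=\prod_a\frac{1+z^{r_a}}2\ \ge\ \Big(\frac{1+z}2\Big)^{2r}=z_h^{\,r}.$$

Averaging over all edges, the missed fraction is at least $z_h^{\,r}-r^2\delta-4\cdot5^{h-1}r^2\delta$. This proves (2).

Taking $r=1$, every path of $G_{h^*}$ misses at least a fraction $1-\eta$ of the colours. Since $h^*$ and $\Sigma$ are constants, $G_{h^*}$ can be built in polynomial time. ■

## IV. HARD INSTANCES AND A MATCHING ALGORITHM

Fix integers $m\ge1$ and $H\ge8$. Given a coloured digraph $G$ with colours $1,\dots,q$, let $W=qH^2$. The construction *relay* produces a closed Euclidean instance of polynomial size.

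- **i. Rows.** Row $j$, for $1\le j\le 2q$, is the horizontal line at height $jH$. Colour $c$ owns rows $2c-1$ and $2c$. Each row has $W$ *gaps*, namely the intervals $[4i,4i+4]$ for $0\le i<W$.
- **ii. Beads.** The gap $[4i,4i+4]$ contains $m$ destinations, called *beads*, at the abscissae $4i+1+\frac{2j-1}m$ for $j=1,\dots,m$.
- **iii. Stations.** Each gap has a *station*, at its left end on an odd row and at its right end on an even row. Number the $2W$ stations of a colour from left to right along its lower row, and then from right to left along its upper row.
- **iv. Salesmen.** Each arc $e$ has salesmen $(e,0),\dots,(e,2W)$. Salesman $(e,0)$ is based at the origin. For $i\ge1$, salesman $(e,i)$ is based at the $i$th station of the colour of $e$. A salesman's depot and his own terminal both lie at his base.
- **v. Other destinations.** The origin holds as many destinations as it has salesmen. Each station holds one destination fewer than it has salesmen.
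- **vi. Successors.** Order the arcs leaving each node $v$ of $G$, and let $\mathrm{first}(v)$ be the first of them. Set $\mathrm{first}(\text{sink})=\mathrm{first}(\text{source})$. The successor relation is:
  - $(e,i)\to(e,i+1)$ for $0\le i<2W$;
  - $(e,2W)\to(\mathrm{first}(v),0)$, where $v$ is the head of $e$;
  - $(e,0)\to(e',0)$, if $e'$ is the next arc after $e$ with the same tail.
- **vii. Lists.** A salesman's list consists of his own terminal and those of his successors. The one exception is the *leader* $(\mathrm{first}(\text{source}),0)$, whose own terminal is omitted. Every list has at most three elements.

For the upper bound, the algorithm *roundtrip* uses an $\alpha$-approximation algorithm for tour covers.

- **i.** Find a cheapest bijection $\mu:D\to T$ with $\mu(d_i)\in L_i$, where the cost is $C(\mu)=\sum_iC(d_i,\mu(d_i))$.
- **ii.** Find a cheapest spanning forest $F$ of $D\cup U$ in which every tree has exactly one depot and at least one destination. Double and shortcut its trees to get a first tour cover.
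- **iii.** Find a cheapest assignment $A$ of distinct destinations $u_1,\dots,u_k$ to $d_1,\dots,d_k$. Compute an $\alpha$-approximate tour cover, remove all the $u_i$ from it, and reinsert each $u_i$ directly after $d_i$. This gives a second tour cover.
- **iv.** Take the cheaper of the two covers, neither of which has an empty tour. Salesman $i$ follows his tour to its last destination and then goes to $\mu(d_i)$.

Our main result is the first of the following three theorems.

**Theorem IV.1:** Let $\varepsilon>0$ be fixed. On closed Euclidean instances, List-MDTHPP is NP-hard to approximate within $\frac52-\varepsilon$, even when every list has at most three terminals. On closed Euclidean instances with arbitrary lists, it has a polynomial-time $(\frac52+\varepsilon)$-approximation algorithm.

**Theorem IV.2:** Let $\varepsilon>0$ be fixed.

1. If salesmen may serve no destination, closed Euclidean instances are NP-hard to approximate within $2-\varepsilon$ and have a $(2+\varepsilon)$-approximation algorithm.
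2. Instances with $n=k$ have a 2-approximation algorithm. They are NP-hard to approximate within $2-\varepsilon$, even when closed and Euclidean.
3. For arbitrary metric costs, List-MDTHPP has a 3-approximation algorithm, and a 2.854-approximation algorithm on closed instances.

**Theorem IV.3:** For metric costs, the integrality ratio of (1) is exactly 3 for List-MDTHPP and exactly 2 for MDTHPP. The LP relaxation of MDTHPP in [15] has integrality ratio at least 2.

For general instances of List-MDTHPP, the threshold thus lies between $\frac52$ and 3. We do not determine it.

## V. PROOFS

Subsections A–C concern the instance produced by *relay*. Subsection D proves the upper bounds, and subsection E proves Theorem IV.3.

### A. Structure of feasible solutions

Say that a salesman *moves* if he does not finish at his own terminal.

**Proposition V.1:** For every assignment of terminals that respects the lists, there is a source–sink path $Q$ of $G$ such that the moving salesmen based at stations are exactly the $(e,i)$ with $e\in Q$ and $1\le i\le 2W$. Every source–sink path arises in this way.

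*Proof:* An assignment is a permutation of the salesmen whose nontrivial cycles are cycles of the successor relation. Order the salesmen $(e,i)$ by the topological position of the tail of $e$, then by the position of $e$ at its tail, and then by $i$. Every successor step goes forward in this order, except the steps into the leader. So every nontrivial cycle contains the leader. Since the leader must move, there is exactly one such cycle.

After reaching $(\mathrm{first}(v),0)$, the cycle skips some of the arcs leaving $v$. It then runs through all the salesmen of one arc $e$ and continues at the head of $e$. It closes when that head is the sink. Each of these choices is free, which gives the converse. ■

**Proposition V.2:** In the YES case, $C_{opt}\le8qW(1+1/H)$.

*Proof:* Use the assignment of a path $Q$ that has every colour once. At each station exactly one salesman moves. He serves the beads of his gap in order, and every other salesman serves one destination at his own base. This serves every destination exactly once.

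Consider an arc $e\in Q$ of colour $c$. Its salesmen together go from the origin to row $2c-1$, along that row, up to row $2c$, back along it, and down to the origin. This costs at most $8W+4cH$. All other salesmen cost nothing. The total is at most $q(8W+4qH)$, and $W=qH^2$. ■

### B. Bound on the cost of a quiet row

Fix a feasible solution and its path $Q$. Regard the path of each salesman as a polygonal curve. A row is *quiet* if its colour does not occur on $Q$. By Proposition V.1, every salesman based on a quiet row returns to his base.

The *strip* of a row is the open set of points at distance less than $H/2$ from it. The strips are pairwise disjoint and do not contain the origin.

**Proposition V.3:** The total length of the solution inside the strip of a quiet row is at least

$$\frac{W\,(6-2/m)}{1+12/H}.$$

For $m=1$, this remains true if salesmen may serve no destination.

*Proof:* A *piece* is a maximal subcurve of a salesman's path that lies inside the strip. We distribute credits to the pieces.

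- Each bead of the row gives $4/m$ to the piece that serves it.
- Each station of the row has more salesmen than destinations, so one of its salesmen serves a destination located elsewhere. The station gives $2-2/m$ to the first piece of one such salesman.

For $m=1$ the second credit is zero and can be omitted. This is the only place where condition (1) of the problem is used.

The credits total $W(6-2/m)$, and no piece receives credit from two stations. It suffices to show that a piece of length $\ell$ with positive credit has credit at most $(1+12/H)\ell$.

*Case 1: the piece is not an entire path.* It meets the row and reaches the boundary of the strip, so $\ell\ge H/2$. Its horizontal projection has length at most $\ell$. Any half-open interval of length 4 contains at most $m$ beads of the row, so the piece serves at most $m(\ell/4+1)$ beads. Its credit is at most

$$\ell+4+2\le(1+12/H)\,\ell.$$

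*Case 2: the piece is an entire path.* Its depot is then a station of this row, so the piece is a closed curve. Suppose it extends horizontally by $b_1$ to the left of the station and by $b_2$ to the right. Then $\ell\ge2b_1+2b_2$.

On either side, the $j$th nearest bead is at distance at least $1+(2j-1)/m$ from the station. Hence, if the piece serves $j\ge1$ beads on side $i$,

$$2b_i\ \ge\ \Big(2-\frac2m\Big)+\frac{4j}m .$$

So the credit is at most $\ell$ whenever the piece serves a bead. If it serves no bead but has positive credit, it visits another station. Then $\ell\ge8$, while the credit is at most 2. ■

### C. Proof of the lower bounds

In the NO case, every feasible solution leaves at least $2(1-\eta)q$ rows quiet.

By Proposition V.1, exactly $2qW$ salesmen based at stations move. Each finishes at horizontal distance 4 from his base, and his base is on a row that is not quiet. Since $H/2\ge4$, the first 4 units of his path lie outside all quiet strips. These initial parts have total length $8qW$.

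Adding the bound of Proposition V.3 for each quiet row gives

$$C_{opt}\ \ge\ 8qW\left[1+\frac{1-\eta}{1+12/H}\Big(\frac32-\frac1{2m}\Big)\right]. \tag{3}$$

As $\eta\to0$ and $H\to\infty$, the ratio of (3) to the bound of Proposition V.2 tends to $\frac52-\frac1{2m}$. Choose $m$ and $H$ to be large constants and $\eta$ a small constant. Proposition III.2 then gives the lower bound of Theorem IV.1.

For $m=1$ the ratio tends to 2. In this case there is one bead per station, so $n=k$. Moreover, (3) holds even if salesmen may serve no destination. This gives both lower bounds of Theorem IV.2. ■

### D. Proof of the upper bounds

**Proposition V.4:** Algorithm *roundtrip* runs in polynomial time. Its approximation ratio is at most 3 on all instances and at most $2+\alpha/2$ on closed instances.

*Proof:* Finding $\mu$ and $A$ are assignment problems. For $F$, consider the edges on $D\cup U$ that do not join two depots. The candidate forests are the common bases of two matroids on these edges. The first is the graphic matroid with $D$ contracted. The bases of the second are the sets of $n$ edges that include an edge at every depot. So $F$ is found by weighted matroid intersection, much as the constrained forest is in [15].

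By the triangle inequality, $C(\mu)\le C_{opt}$, and step iv adds at most $C(\mu)$ to the cost of the chosen cover. The two covers cost at most

$$2C(F)\qquad\text{and}\qquad\alpha C_{tc}+2C(A).$$

Deleting the last edge of every path in an optimal solution leaves a candidate for $F$. Thus $C(F)\le C_{opt}$, which gives the ratio 3.

Now let the instance be closed. Take an optimal solution and forget the lists. Let $f$ and $g$ be the total costs of the first edges and of the last edges of its paths. Since $d_i$ and $t_i$ share a location, we can reverse all paths and exchange the roles of $d_i$ and $t_i$. This gives a solution without lists that has the same cost, with $f$ and $g$ interchanged. So we may assume $f\le g$. Three bounds follow.

- Deleting the last edges gives $C(F)\le C_{opt}-g$.
- The first edges give $C(A)\le f$.
- The paths join end to end into closed walks through depots, so $C_{tc}\le C_{opt}$.

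The costs of the two covers therefore add up to at most

$$2(C_{opt}-g)+\alpha C_{opt}+2f\le(2+\alpha)C_{opt}.$$

The cheaper one costs at most $(1+\alpha/2)C_{opt}$, and step iv adds at most $C_{opt}$. ■

In the plane, Lemma VI.1 of the appendix provides $\alpha=1+\varepsilon$. This completes the proof of Theorem IV.1.

For metric costs, Zhao, Liu and Xiao [17, Theorem 1] compute in polynomial time a tour cover of cost at most $(1+1/\sqrt2)C_{tc}$. With this $\alpha$ we have $2+\alpha/2<2.854$, which proves part 3 of Theorem IV.2.

If salesmen may serve no destination, apply step iv directly to an $\alpha$-approximate tour cover. On a closed instance this costs at most $C(\mu)+\alpha C_{tc}\le(1+\alpha)C_{opt}$. With Lemma VI.1, this completes part 1.

If $n=k$, let $A'$ be a cheapest assignment of the destinations to the terminals. Then $C(A)+C(A')\le C_{opt}$. If $A$ is the cheaper assignment, let salesman $i$ serve the destination assigned to $d_i$. Otherwise let him serve the one assigned to $\mu(d_i)$. In both cases he finishes at $\mu(d_i)$, and the total cost is at most

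$$C(\mu)+2\min\{C(A),C(A')\}\le2C_{opt}.$$

This completes part 2. ■

### E. Proof of the integrality ratios

*Upper bounds.* Let $y$ solve (1), and put $x_e=\sum_{P\ni e}y_P$. The vector $x$ has degree 1 at depots and terminals and degree 2 at destinations. For a nonempty vertex set $R$, let $E(R)$ be the set of edges inside $R$. Then

$$x(E(R))\le\sum_{P\cap R\ne\emptyset}y_P\,(|P\cap R|-1)\le|R|-\max\{1,|R\cap D|,|R\cap T|\}. \tag{4}$$

The second inequality holds because every vertex is covered with weight 1 and every path has one depot and one terminal. In particular, $x$ is feasible for the relaxation of [15], whose value is therefore at most $C_{lp}$.

By (4), $x$ lies in the base polytopes of the two graphic matroids obtained by contracting $D$ and by contracting $T$. By Edmonds' theorem [8], it is a convex combination of common bases. So some spanning forest $F'$ in the support of $x$ has cost at most $C_{lp}$ and has exactly one depot and one terminal in each tree. Each tree also contains a destination, because $x$ uses no depot–terminal edge.

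Without lists, double the edges of each tree that are off its depot–terminal path, and shortcut. This gives $C_{opt}\le2C_{lp}$.

With lists, the ends of the paths in $y$ form a fractional perfect matching that respects the lists. The bipartite matching polytope is integral, so $C(\mu)\le C_{lp}$. Double $F'$, shortcut it to a tour cover with no empty tour, and apply step iv of *roundtrip*. This gives $C_{opt}\le3C_{lp}$.

*Lower bounds.* Take a star with an even number $q$ of arms, each a path of $b\ge2$ unit edges, and use its tree metric. Put a destination at every interior vertex of every arm.

Base a leader at the centre. For each arm $c$, create salesmen $(c,1),\dots,(c,q)$, with the odd ones based at the centre and the even ones at the tip of the arm. Every salesman has his depot, his own terminal and one private destination at his base.

The list of $(c,i)$ contains his own terminal and that of $(c,i+1)$, where $(c,q+1)$ denotes the leader. The list of the leader contains the terminals of all the $(c,1)$. In any assignment that respects the lists, the leader and the salesmen of exactly one arm move.

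For each arm $c$, take the corresponding assignment with weight $1/q$. In it, let every salesman serve his private destination, and let each $(c,i)$ also pass through all the interior destinations of arm $c$. Every vertex is then covered with total weight 1, so $C_{lp}\le qb$.

Now consider an integral solution, with or without the lists, and trace its paths in the star. They join into closed walks, so every unit edge is traversed an even number of times. On each arm at most one edge is unused, since a destination between two unused edges could not be reached. So every arm costs at least $2(b-1)$. With the lists, the arm whose salesmen move costs at least $qb$. Hence

$$C_{opt}\ge2q(b-1)\ \text{ without lists},\qquad C_{opt}\ge qb+2(q-1)(b-1)\ \text{ with lists}.$$

Letting $q$ and $b$ grow gives the ratios 2 and 3. This proves Theorem IV.3. ■

## VI. APPENDIX

The following lemma is a routine combination of Arora's shifted dissection [2] with the rank-based dynamic programming of [4]. We include a proof because the number of depots is part of the input.

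**Lemma VI.1:** For every fixed $\varepsilon>0$, a tour cover of cost at most $(1+\varepsilon)C_{tc}$ can be found in polynomial time on Euclidean instances.

*Proof:* It suffices to obtain the factor $1+O(\varepsilon)$.

*Rounding.* Let $\nu=n+k$. Let $\Delta$ be twice the cost of a cheapest forest that connects every destination to some depot, so that $C_{tc}\le\Delta\le2C_{tc}$. The case $\Delta=0$ is trivial.

Join two points of $D\cup U$ if their distance is at most $\Delta$. No tour of an optimal cover meets two of the resulting components, so we treat them separately. Each has diameter at most $\nu\Delta$.

Move every point to the centre of its cell in a grid of mesh $\Theta(\varepsilon\Delta/\nu)$. A tour cover has at most $\nu$ edges, so its total cost changes by $O(\varepsilon\Delta)$. Rescale the mesh to 1. A component then fits in a grid square of side $2^{J-1}$, where $J=O(\log(\nu/\varepsilon))$.

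*A graph of small treewidth.* Enclose the component in a square of side $2^J$, shifted by a uniformly random integer vector with coordinates in $[0,2^{J-1})$. Split this square recursively into quarters, down to unit cells.

Let $M=\lceil J/\varepsilon\rceil$. Give every square its own set of $4M$ equally spaced boundary points, called *portals*. The *bag* of a square consists of its portals and those of its four children. For a unit cell, it consists of its portals and its centre. Form a graph $\Gamma$ by joining every two vertices of a bag with an edge of Euclidean length. This graph has polynomial size, and the bags form a tree decomposition of width less than $20M$.

Let $u$ and $v$ be two cell centres. For each square that contains exactly one of them, move the point where the segment $uv$ crosses its boundary to the nearest portal of that square. This yields a $u$–$v$ path in $\Gamma$. A square of side $2^i$ adds at most $2^i/M$ to its length.

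The centres lie in different squares of side $2^i$ with probability at most $\|u-v\|_1/2^i$. Hence the expected length of the path is at most

$$\|u-v\|_2+\frac{2J}M\|u-v\|_1\le(1+3\varepsilon)\|u-v\|_2 .$$

Call a multigraph on the edges of $\Gamma$ *valid* if all its degrees are even and every centre holding a destination is connected to a centre holding a depot. For some shift, there is a valid multigraph whose cost is at most $1+3\varepsilon$ times the optimum of the rounded component. We try all shifts. Conversely, any valid multigraph can be shortcut to a tour cover. It remains to find a cheapest valid multigraph, in which we may assume that each edge is used at most twice.

*Dynamic programming.* Add a vertex $\rho$ to every bag. Join it to each centre that holds a depot by an edge of cost zero, which is not counted in degrees. We now seek a cheapest connected multigraph with even degrees that contains $\rho$ and all centres holding destinations.

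Process a nice tree decomposition in which edges are introduced one at a time. A partial solution must contain every forgotten destination centre and have even degree at every forgotten vertex. Each of its components must meet the current bag.

Index a partial solution by the set $B$ of bag vertices it contains and by the parities of their degrees. For a fixed index, record only its cost and the partition of $B$ into components. Whether a compatible completion is connected depends on the partial solution only through the join of this partition with the completion's partition.

The reduction theorem of [4] states the following. From any family $\mathcal A$ of weighted partitions of $B$, one can select at most $2^{|B|-1}$ members in time $|\mathcal A|\,2^{O(|B|)}$, so that for every partition $\mathcal P$ of $B$, the least weight of a member whose join with $\mathcal P$ has one block is unchanged.

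Applying this theorem for each index after every step preserves the optimum and keeps all tables of size $2^{O(M)}$. Since $M=O(\varepsilon^{-1}\log(\nu/\varepsilon))$, the running time is polynomial for fixed $\varepsilon$. ■
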